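\documentclass[a4paper,amsmath,amssymb,reprint,nofootinbib,pre]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\F}{\mathsf{F}}
\newcommand{\A}{\mathsf{A}}

\begin{document}

\title{Suitably Scheduled Sweeps on Interacting Copies Reach the Local and Polynomial-Time Thresholds of Random Hypergraph Bicoloring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how well a Monte Carlo algorithm on $y$ coupled copies of a constraint satisfaction problem performs once its schedule is optimized. The copies interact site by site through a uniform pair coupling, start from the all-plus state, and are updated in cyclic order. The schedule is fixed before the instance is seen. It need not be monotone and may change from one copy to the next. We treat Metropolis dynamics with a fixed weak ferromagnetic coupling, where only the temperature varies, and heat-bath dynamics, where the coupling also varies and may change sign. For both we prove two statements on random $k$-hypergraph bicoloring, $k\geq3$. With bounded numbers of copies and sweeps, the lowest reachable energy equals that of the best local algorithms, at every density. With polynomially many copies and sweeps, solutions are found whenever any randomized polynomial-time algorithm finds them. Both statements come from simulation theorems for general Boolean constraints of bounded arity. These also show that the same dynamics solve random XORSAT in polynomial time throughout its clustered satisfiable phase. The schedules are engineered, and are far from slow cooling.
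\end{abstract}

\maketitle

\section{Introduction}

In a random Constraint Satisfaction Problem (CSP), $N$ variables must satisfy $\alpha N$ constraints drawn at random. Solutions typically exist well beyond the densities $\alpha$ at which they can be found by known efficient methods. Statistical physics relates this gap to the clustering transition at $\alpha_d$, where the uniform measure over solutions breaks into many states \cite{Krz07} and reversible local dynamics cease to equilibrate quickly \cite{MS06}.

The threshold $\alpha_d$ belongs to a measure, and it moves when the solutions are re-weighted \cite{BRS19,BS20}. One general way to re-weight is to couple several copies of the same instance. Annealing the coupled system is known as replicated simulated annealing \cite{Bal16}, and in simulations of planted problems it outperforms a single copy \cite{AR23}. Angelini, Budzynski and Ricci-Tersenghi \cite{ABR25} applied the cavity method to two coupled copies of hypergraph bicoloring, and found that the coupling \emph{lowers} $\alpha_d$. They left open what the best use of such a strategy can achieve. They also suggested, following \cite{Ang25}, that annealing run for a superlinear time may escape the barriers known for stable algorithms.

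Recent rigorous work on Glauber dynamics and annealing in sparse models covers the regime of tree non-reconstruction, that is, the regime below $\alpha_d$ \cite{Glauber26,SA26}. In the different setting of tensor PCA, annealed Glauber dynamics reaches the algorithmic threshold when it is combined with an averaging step \cite{DS26}. For linear-time search on sparse graphs the natural benchmark is the class of local algorithms \cite{GS17}. For even predicates with random literals their optimal performance is known as $\alpha\to\infty$ \cite{JMSS22,CHM23}, assuming that a variational problem has a minimizer. At fixed $\alpha$ it is unknown in general.

In this paper we optimize over schedules for the coupled Hamiltonian of \cite{ABR25}, taken at arbitrary temperature. The copies are swept in cyclic order from the all-plus state, and the parameters may be changed freely between one copy and the next. On random hypergraph bicoloring the optimum can be identified on two time scales.
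\begin{itemize}
\item In linear time, replicated annealing reaches exactly the energies that local algorithms reach (Theorem~\ref{thm:lin}).
\item In polynomial time, it finds solutions at exactly the densities where some randomized polynomial-time algorithm does (Theorem~\ref{thm:poly} and Corollary~\ref{cor}).
\end{itemize}
With the Metropolis rule this requires only a fixed ferromagnetic coupling and a temperature schedule. The same dynamics solves XORSAT wherever it is satisfiable. Hence the clustering threshold does not limit replicated annealing with general schedules.

The proofs show that the $y$ spins at a site can serve as the memory of a computer, which the schedule programs. Computation by zero-temperature Ising dynamics goes back at least to Moore \cite{Moo97}, where the circuit is laid out in the initial configuration. Programming a homogeneous array by global pulses is an idea of Lloyd \cite{Llo93}. In our setting nothing can be laid out: the graph is the unknown input, the initial state is blank, and a spin feels the other copies only through their sum. We also borrow time slots for communication from wireless networks \cite{CK10}, and the counting of monotone paths from \cite{NO08}.

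\section{Set-up of the Problem}

\subsection{Definition of the model}

\subsubsection{Instances}

Fix $k\geq3$. An \emph{instance} on $N$ sites is an integer-valued function $H$ on $\{-1,1\}^N$ that is a polynomial of degree at most $k$. The number of violated constraints of any Boolean CSP of arity $k$ is of this form. The local field at site $i$ is
\begin{equation}
h_i(\underline\sigma)=H(\underline\sigma)\big|_{\sigma_i=-1}-H(\underline\sigma)\big|_{\sigma_i=+1}.
\end{equation}
Sites $i$ and $j$ are \emph{neighbors} if $h_i$ depends on $\sigma_j$. This relation is symmetric, and distances and components refer to it. For an integer $D\geq1$, a site is \emph{$D$-bounded} if it has at most $D$ neighbors and $|h_i|\leq D$ everywhere.

In \emph{random bicoloring} one draws $M=\lfloor\alpha N\rfloor$ independent uniform $k$-subsets of the sites, called hyperedges, and $H$ counts the monochromatic ones. All coefficients of this polynomial are non-negative, and two sites are neighbors exactly when they share a hyperedge. In \emph{$k$-XORSAT} each constraint prescribes the product of $k$ spins.

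\subsubsection{Interacting copies}

The energy of $y$ copies $\underline\sigma^1,\dots,\underline\sigma^y$ is
\begin{equation}
\label{eq:rep}
\mathcal H=\sum_{s=1}^yH(\underline\sigma^s)-J\sum_{i=1}^N\sum_{s<t}\sigma_i^s\sigma_i^t .
\end{equation}
The weight $e^{-\beta\mathcal H}$ is the measure of \cite{ABR25} with softened constraints and coupling strength $\gamma=\beta Jy$. Flipping $\sigma_i^s$ changes $\mathcal H$ by $\sigma_i^sf$, where
\begin{equation}
\label{eq:field}
f=h_i(\underline\sigma^s)+2JS,\qquad S=\sum_{t\neq s}\sigma_i^t .
\end{equation}

\subsection{Replicated annealing}

All spins start at $+1$. A \emph{pass} on copy $s$ updates $\sigma_1^s,\dots,\sigma_N^s$ in this order. A \emph{sweep} consists of passes on copies $1,\dots,y$ in this order. We consider two dynamics.
\begin{itemize}
\item[(M)] \emph{Metropolis.} The spin $\sigma$ flips with probability $\min(1,e^{-\beta\sigma f})$. The coupling is any rational $J\in(0,1/4)$, fixed once and for all. Each pass has its own $\beta\in[0,\infty]$.
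\item[(G)] \emph{Heat bath.} The spin is set to $+1$ with probability $1/(1+e^{-\beta f})$, and to $-1$ otherwise. Each pass has its own $\beta\in[0,\infty]$ and $J\in\mathbb R$.
\end{itemize}
The value $\beta=\infty$ is understood as a limit. Every update satisfies detailed balance for the current parameters.

A \emph{schedule} consists of $y$ and the finite list of parameters of the successive passes. It is \emph{bounded} if it does not depend on $N$, in which case the algorithm makes $O(N)$ updates. It is \emph{polynomial} if it can be written out from $N$ in time polynomial in $N$, with rational or infinite entries. A schedule never depends on the instance or on the state of the spins.

\subsection{Local algorithms}

Give the sites independent uniform labels in $[0,1]$. The \emph{view} of radius $r$ from $i$ consists of the labels within distance $r$ of $i$ and the polynomials $h_j$ within distance $r-1$, up to a renaming of sites that keeps $i$ as the root. A \emph{local algorithm} applies one measurable function, independent of $N$, to the view from each site and returns a spin for that site. For random bicoloring this is the usual notion \cite{GS17}. Indeed, away from short cycles the hyperedges are the $k$-cliques of the neighbor graph.

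For random bicoloring we define
\begin{align}
e_{\rm loc}(\alpha)&=\inf\ \limsup_{N\to\infty}\ \frac1N\,\mathbb E\,H(\underline\sigma),\\
e_{\rm rep}(\alpha)&=\inf\ \limsup_{N\to\infty}\ \frac1{Ny}\sum_{s=1}^y\mathbb E\,H(\underline\sigma^s).
\end{align}
The first infimum is over local algorithms, with output $\underline\sigma$. The second is over bounded schedules of the chosen dynamics, with final copies $\underline\sigma^s$.

\section{Results}

\subsection{Linear time}

\begin{theorem}
\label{thm:lin}
The following hold for each of the dynamics (M) and (G).

(a) For every local algorithm, every $D$ and every $\varepsilon>0$ there is a bounded schedule with this property. On every instance whose sites are all $D$-bounded, the dynamics can be coupled to the algorithm so that, at each site, all $y$ final spins equal its output with probability at least $1-\varepsilon$.

(b) For random bicoloring with any $k\geq3$ and $\alpha>0$,
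\begin{equation}
e_{\rm rep}(\alpha)=e_{\rm loc}(\alpha).
\end{equation}
\end{theorem}

In particular, bounded schedules reach arbitrarily small energy density up to $\alpha_{\rm loc}=\sup\{\alpha:e_{\rm loc}(\alpha)=0\}$, and not beyond. They match any message-passing or parallel decimation procedure that uses a bounded number of local rounds. They are also subject to every lower bound on $e_{\rm loc}$.

\subsection{Polynomial time}

An algorithm receives an instance as the list of its polynomials $h_i$. The functions $D(N)$ and $B(N)$ below are positive integers, polynomially bounded and computable in polynomial time.

\begin{theorem}
\label{thm:poly}
Let $\mathcal A$ be a randomized algorithm that receives $N$ and a connected instance with $n\leq N$ sites, runs in time polynomial in $N$, and returns $n$ spins. Let $D=D(N)$. For each of (M) and (G) there is a polynomial schedule with the following property.

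On every instance with $N$ sites, all $D$-bounded, the law of the final state is within total variation distance $1/N$ of the law obtained as follows. Number the sites of each component in uniformly random order, run $\mathcal A$ independently on each component, and place the result in all $y$ copies.

If $\mathcal A$ uses at most $nB(N)$ bits of working memory, then for (G) one can take $y\leq B\,(D\log N)^{O(1)}$.
\end{theorem}

``With high probability'' means with probability tending to one as $N\to\infty$.

\begin{corollary}
\label{cor}
The following hold for each of (M) and (G).

(a) Let $k\geq3$ and let $\alpha$ be rational. Some polynomial schedule solves random bicoloring with high probability if and only if some randomized polynomial-time algorithm does.

(b) For each $C$ there is a polynomial schedule that solves every satisfiable $k$-XORSAT system with at most $N^C$ equations, with probability at least $1-1/N$. For (G), $(\log N)^{O(1)}$ copies suffice, with success probability at least $1-2/N$, if each variable occurs in $O(\log N)$ equations.
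\end{corollary}

Here ``solves'' means that no constraint is violated. By (a), the threshold of polynomial schedules is the algorithmic threshold $\alpha_{\rm alg}$ itself, whatever its value may be.

Part (b) applies to random XORSAT, whose degrees are $O(\log N)$ with high probability. For $k=3$ the solutions split into clusters at extensive distance from each other at $\alpha\simeq0.818$, and they exist up to $\alpha\simeq0.918$ \cite{DM02,MRZ03,IKKM15}. Thus single-spin updates obeying detailed balance can find solutions in polynomial time throughout this clustered phase.

\subsection{The mechanism}

The first difficulty is that every sweep visits every copy, so stored information must survive being updated. The two dynamics achieve this differently. In (M), a pass at $\beta=0$ reverses a copy, and two such passes restore it. In (G), a site whose $y$ spins sum to zero is left unchanged by a strongly antiferromagnetic pass.

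The second difficulty is that a spin sees only the sum $S$. We store each bit next to its negative, so that it does not contribute to $S$. To operate on a few bits, the schedule temporarily breaks this balance and lets another copy align with the resulting sum. This gives logical gates (Appendix~\ref{app:machine}).

The instance enters at the sites where $S$ has been made small. There a zero-temperature update compares $h_i$ with a threshold, while the neighbors are held in place by their own large sums. Such comparisons let a site learn its constraints and receive messages (Appendix~\ref{app:comm}). The theorems follow in Appendices~\ref{app:lin} and~\ref{app:poly}.

\section{Discussion and Perspectives}

We have identified the best performance of replicated annealing over all schedules, in linear and in polynomial time. This is compatible with the decrease of $\alpha_d$ found in \cite{ABR25}, because our schedules never bring the system to equilibrium. It also gives, for replicated annealing, a precise form to the dependence on the time scale studied in \cite{Ang25}. Bounded schedules are local algorithms, while polynomial schedules can perform Gaussian elimination.

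There is a consequence for negative results. A proof that all polynomial schedules fail on random bicoloring at some satisfiable density would prove that all randomized polynomial-time algorithms fail there. Arguments based on the energy landscape must therefore either establish average-case hardness outright or use a restriction on the schedule or the dynamics.

Our results do not give the values of $\alpha_{\rm loc}$ or $\alpha_{\rm alg}$, and they do not give a practical solver, since the schedule contains the algorithm that it simulates. The proofs use the cyclic order of the copies and rapid changes of the parameters. For (M) they use the deterministic flips at $\beta=0$, and for (G) they use antiferromagnetic passes.

It remains open whether monotone cooling, or heat-bath dynamics with randomly chosen spins and $J\geq0$, can reach $e_{\rm loc}$. It would also be interesting to know whether a number of copies independent of $N$ suffices for XORSAT.

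\appendix

\section{The copies as a programmable machine}
\label{app:machine}

\subsection{Programs}

A \emph{program} gives each site $w$ registers with values $\pm1$, initially $+1$. One register is designated as the output. All sites execute the same list of $L$ instructions, of three kinds.
\begin{itemize}
\item \textsc{Nand}$(a,b;c)$ sets $c=-1$ if $a=b=+1$, and $c=+1$ otherwise.
\item \textsc{Coin}$(c)$ places a fresh independent fair sign in $c$.
\item \textsc{Probe}$(a,b,u;c)$ has an integer parameter $-D<u\leq D$. Sites with $b=+1$ \emph{listen}. The others \emph{speak} their value of $a$ and set $c=a$. A listener $i$ sets $c=+1$ if $h_i(\underline a)\geq u$, and $c=-1$ otherwise. Here $\underline a$ is the configuration formed by the registers $a$ of all sites.
\end{itemize}
Since \textsc{Nand} is a universal gate, a site can evaluate any Boolean circuit on its registers.

In the simulation some coin tosses will be marked as \emph{failed}. A site is \emph{faulty} from the start if it is not $D$-bounded. It becomes faulty when one of its coins fails, or when it listens while a neighbor is listening or faulty. A faulty site remains faulty.

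\begin{proposition}
\label{prop}
Fix a program, $D$ and $\delta>0$. For each of (M) and (G) there is a schedule, constructible in time polynomial in $w$, $L$, $D$ and $1/\delta$, with the following property. On every instance the dynamics can be coupled to a run of the program so that each coin toss at each site fails with probability at most $\delta$, and at every non-faulty site all $y$ final spins equal the output. For (G) no coin fails, and $y=O(wD)$.
\end{proposition}

In both proofs we follow one non-faulty site and omit its index. We allow a constant number of spare registers. At $\beta=\infty$ both rules set the spin to $\sgn f$ when $f\neq0$.

\subsection{Metropolis dynamics}

Let $K$ be the least integer with $2J(K-2)>D$. Then $\sgn f=\sgn S$ whenever $|S|\geq K-2$.

\subsubsection{Moves}

A \emph{move on $s$} consists of two sweeps in which every pass has $\beta=0$, except the pass on copy $s$ in the second sweep. That pass has $\beta=\infty$ unless stated otherwise.

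Let $x^1,\dots,x^y$ be the spins before the move. Every copy other than $s$ is reversed twice and ends unchanged. At the special pass, copies $t<s$ hold $x^t$ and copies $t\geq s$ hold $-x^t$. So copy $s$ enters this pass with value $-x^s$ and sees
\begin{equation}
\label{eq:S}
S=\sum_{t<s}x^t-\sum_{t>s}x^t .
\end{equation}
We picture the copies on a line, numbered from left to right.

\subsubsection{The rotor}

The first $R$ copies form the \emph{rotor} and the other $W$ form the \emph{workspace}, with $R\geq W+3K$.

Suppose that the rotor holds $j$ spins equal to $c$ followed by $R-j$ spins equal to $-c$, where $0\leq j<R$. This is true initially, with $j=0$ and $c=-1$. A move on $j+1$ sees $cS\geq R-1-W\geq K$, so it writes $c$. Repeating this turns the rotor through a cycle of $2R$ states, whatever the workspace contains. Along the cycle the sum of the rotor takes all the values $-R,-R+2,\dots,R$.

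When this sum is $\pm R$, a move on a workspace copy \emph{sets} that copy to $\pm1$. Call a copy \emph{known} if its value was last determined in this way. For any integer $o$ with $|o|\leq2K$, we can turn the rotor so that the rotor and the known copies together contribute $o$ or $o+1$ to \eqref{eq:S}. We call this an \emph{offset} $o$.

\subsubsection{Cells}

A \emph{cell} consists of two consecutive blocks of $K$ copies. It has value $a$ if its right block is filled with $a$. It is \emph{closed} if its left block is filled with $-a$, and \emph{open} if that block has instead been set to $+1$. Seen from a copy outside it, a closed cell contributes nothing to \eqref{eq:S}. The right block of an open cell contributes $Ka$ to copies on its right and $-Ka$ to copies on its left.

From left to right, the workspace contains one cell for each register, a scratch zone of $Z$ copies, and three cells $P,Q,C$. Between instructions all cells are closed and the scratch zone is known. The initial state of the program is produced by setting copies.

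To \emph{fill} a block with offset $o$, set it to $+1$, and then make moves with offset $o$ on its copies from left to right. Let $\Phi$ be the contribution to \eqref{eq:S} of the workspace copies outside the block that are not known. If $|\Phi+o|\geq K$, the whole block receives $\sgn(\Phi+o)$. Indeed the first copy does, and the copies already written lie to the left and reinforce this sign.

If only one cell is open, with value $a$, we close it by filling its left block with offset $0$. Here $\Phi=-Ka$.

To \emph{transfer} a cell $X$ of value $a$ to a cell $Y$, open $X$, set the left block of $Y$ to $+1$, and fill the right block of $Y$ with offset $0$. Now $Y$ is open. Its value is $a$ if it lies to the right of $X$, and $-a$ if it lies to the left. In both cases the left block of $X$ sees $\Phi=-2Ka$, so filling it closes $X$. Then close $Y$. Thus a transfer to the right duplicates a bit, and a transfer to the left negates it.

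\subsubsection{The instructions}

\emph{Nand.} Transfer $a$ to $P$ and $b$ to $Q$. Open $P$, $Q$ and $C$, and fill the right block of $C$ with offset $-K$. Here $\Phi+o=K(a+b-1)$, so $C$ receives $+1$ exactly when $a=b=+1$. Set $P$ and $Q$ to fixed closed states, close $C$, and transfer it leftwards to $c$.

\emph{Probe.} Use gates and transfers to prepare $P=Q=a$ at speakers, $P=+1$ and $Q=-1$ at listeners, and $C=-P$ everywhere. Open these three cells. As $1/(2J)>2$, there is an integer $\theta$ with
\begin{equation}
\label{eq:theta}
u-1<-2J(\theta+1)<-2J\theta<u ,
\end{equation}
and it satisfies $|\theta|<K$. For $j=0,\dots,K-1$, make a move on copy number $j$ of the right block of $C$, with offset $\theta-(K-1-j)$. It sees
\begin{equation}
S=\theta_j+K(P+Q)+(K-1-j)(P-1)+\Sigma_j ,
\end{equation}
where $\theta_j\in\{\theta,\theta+1\}$ and $\Sigma_j$ is the sum of the $j$ copies already rewritten.

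At a speaker, induction on $j$ gives $aS\geq K$. The copy enters the special pass with value $-C=a$ and leaves it with value $a$. A listener whose neighbors are non-faulty speakers therefore sees
\[
f=h_i(\underline a)+2J(\theta_j+\Sigma_j).
\]
By \eqref{eq:theta}, $h_i(\underline a)+2J\theta_j$ is positive if $h_i(\underline a)\geq u$ and negative otherwise. By induction $\Sigma_j$ reinforces this sign. So the right block of $C$ receives the required result. Reset $P$ and $Q$, close $C$, transfer it to $c$, and negate $c$.

\emph{Coin.} Take $Z$ odd. Set the scratch zone to $-1$, and turn the rotor until its sum is $R$. Make a move on each scratch copy, using for the special pass a rational $\beta$ with $|2JR\beta-\ln2|\leq1/R$. The spin enters that pass at $+1$, and $|f-2JR|\leq2J(W+K)$. Whatever the neighbors do, it flips with probability $1/2+O((W+K)/R)$.

Realize each flip by comparing this probability with an independent uniform variable. Comparing the same variables with $1/2$ gives $Z$ independent fair signs. Mark the coin as failed if the two comparisons ever disagree, or if the sum $\Phi$ of the fair signs has $|\Phi|<K$. This has probability
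\begin{equation}
O\big(Z(W+K)/R\big)+O\big(K/\sqrt Z\big).
\end{equation}
It is at most $\delta$ if we take first $Z$ and then $R$ polynomially large. If the coin has not failed, opening $C$ and filling its right block with offset $0$ writes the fair sign $\sgn\Phi$. Reset the scratch zone, close $C$, and transfer it to $c$. The coin of the program is defined to be $-\sgn\Phi$.

\emph{Output.} Open the output cell, of value $a$. Turn the rotor so that the sum of all $y$ spins is $Ka$ or $Ka+1$. Then make one ordinary sweep at $\beta=\infty$. Throughout it $aS\geq K-2$, so every copy ends at $a$. This proves Proposition~\ref{prop} for (M).\qed

\subsection{Heat-bath dynamics}

\subsubsection{Operations on pairs}

Take $y$ even, so that $S$ is odd. Let $\F$ and $\A$ denote passes at $\beta=\infty$ with $J=D$ and $J=-D$ respectively. They write $\sgn S$ and $-\sgn S$. Group the copies into consecutive pairs, and call a pair \emph{balanced} if its spins are opposite.

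Let $T$ be the sum of all $y$ spins just before a pair $(x,x')$ is updated, and let $c=\sgn(T-x)$. As $T$ is even, $c=\sgn T$ if $T\neq0$, and $c=-x$ if $T=0$. After $\F$ on the first spin, the second sees $T-x+c-x'$, which again has sign $c$. This gives the first two rules below.
\begin{itemize}
\item \emph{Up}, $\F\F$, writes $(c,c)$.
\item \emph{Flat}, $\F\A$, writes $(c,-c)$.
\item \emph{Down}, $\A\A$, changes nothing if $T=0$. If $T\neq0$ and the pair is balanced, it writes $(-c,-c)$ and lowers $|T|$ by $2$.
\end{itemize}
For the third rule, note that $\A$ leaves a spin unchanged when the total sum is zero, and otherwise writes the sign opposite to that sum. The sum can vanish between the two passes only if $|T|=2$ and the pair is $(c,-c)$. In that case the second spin already equals $-c$.

View the copies as a circle, cut into one segment of $28D+1$ pairs for each register. In \emph{standard form} all pairs are balanced, and the first pair of segment $j$ is $(a_j,-a_j)$, where $a_j$ is the value of register $j$. One sweep of flats takes the all-plus state to standard form with all registers $+1$. In standard form, downs advance the scan to any chosen pair without changing the state.

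\subsubsection{A threshold gate}

Choose a target register, and coefficients $\lambda_j\in\{-1,0,1\}$ for the other registers, at most three of them nonzero. Put $\Lambda=\sum_j\lambda_ja_j$. We make three turns around the circle, starting so that the target segment comes last. Each segment is divided into zones I--IV, of $8D$, $9D+1$, $8D$ and $3D$ pairs. Pair number $4D+1$ of zone II is \emph{marked}.

\emph{Turn 1.} In every segment apply ups on I, flats on II, and downs on III and IV. In segment $j$, zone I is filled with $-a_j$ and zone III with $a_j$. The other pairs are balanced, and $T$ returns to zero at the end of III.

\emph{Turn 2.} Apply flats everywhere, with two exceptions. On zone II of each non-target segment, start with $4D$ downs, one flat, and $(4-\lambda_j)D$ ups. On zone IV of the target segment, apply downs.

The flats on zone I add $16Da_j$ to $T$, and those on zone III remove this amount again. The earlier segments contribute at most $6D$ in absolute value, and the current zone II at most $8D$. Hence $c=a_j$ throughout zone II. In a non-target segment, the new spins before the marked pair sum to $-8Da_j$, and all the new spins sum to $-2D\lambda_ja_j$. The marked pair of the target receives $(b,-b)$, where $b$ is the old value of the target. The last $3D$ downs bring $T$ back to zero.

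\emph{Turn 3.} Apply flats everywhere. Before each pair, $T$ is minus the sum of the spins overwritten so far in this turn. At the marked pair of a non-target segment,
\begin{equation}
T=8Da_j+2D\sum_{l<j}\lambda_la_l ,
\end{equation}
so this pair receives $(a_j,-a_j)$. At the marked pair of the target, $T=2D\Lambda$.

All pairs are now balanced, and the marked pairs are equally spaced. Take them as the first pairs of new segments. The state is again in standard form. If $\Lambda\neq0$, the target holds $\sgn\Lambda$, and the other registers are unchanged.

\subsubsection{The instructions}

\emph{Nand.} Gates with one term duplicate or negate a register. Using duplicates if necessary, and a spare register equal to $+1$, we obtain \textsc{Nand} as $\sgn(1-a-b)$.

\emph{Coin.} In standard form, update the first spin of the register at $\beta=0$, and apply $\A$ to the second. This writes $(z,-z)$ with $z$ an exactly fair sign.

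\emph{Probe.} Prepare registers $P=Q=a$ at speakers and $P=-Q$ at listeners. Prepare the target with value $b=a$ at speakers and $b=\sgn(u-\frac12)$ at listeners. Run the gate with $\Lambda=P+Q$, with one change. In Turn 3, the first pass on the marked pair of the target uses $\beta=\infty$ and $2J=|u-\frac12|$.

That copy holds $b$ before the pass and sees $S=2D\Lambda-b$. At a speaker $S=(4D-1)a$ and $2J|S|>D$, so the spin stays at $a$. At a listener $S=-b$, and therefore $f=h_i(\underline a)-u+\frac12$. In both cases the spin receives the required result $z$. The second spin of the pair sees $2D\Lambda+z$, which has sign $z$, so $\A$ writes $-z$. The pair is balanced, and the turn continues as before.

\emph{Output.} Put the negative of the output $a$ in a register. Starting at that register, apply ups for a full turn and on to the end of the sweep. All copies receive $a$. This proves Proposition~\ref{prop} for (G).\qed

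\section{Communication between sites}
\label{app:comm}

Let $q$ be a power of two. Each site tosses coins to draw an \emph{identifier} in $\{1,\dots,q\}$. A site is \emph{clean} if the identifiers of the site and of its neighbors are all distinct. From now on we also count sites that are not clean as faulty from the start.

A \emph{round} consists of slots $p=1,\dots,q$, in this order. In every probe of slot $p$, the listeners are the sites with identifier $p$. Thus a clean site never listens together with a neighbor. Repeating a probe for all $u$ tells a non-faulty listener the integer $h_i(\underline a)$. We call this a \emph{measurement}.

\subsubsection*{Learning round}

Write $z_p=(1-\sigma_j)/2$ for the neighbor $j$ with identifier $p$. At a clean site $i$,
\begin{equation}
h_i=\sum_{U\subseteq\{1,\dots,q\},\ |U|\leq k-1}c_U\prod_{p\in U}z_p ,
\end{equation}
where $c_U=0$ unless $U$ consists of identifiers of neighbors. In each slot, make one measurement for every such set $U$, in order of increasing size. Sites speak $-1$ if their identifier lies in $U$, and $+1$ otherwise.

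The listener obtains $\sum_{U'\subseteq U}c_{U'}$, and hence $c_U$. It stores only the nonzero coefficients. There are at most $(D+1)^{k-1}$ of them, and each is an integer of absolute value at most $2^kD$. After this round every non-faulty site knows $h_i$, with the variables named by identifiers.

\subsubsection*{Message round}

Each site fixes a string before the round starts. In each slot, make one measurement for every position in the string, every identifier $p'$, and every set $U\not\ni p'$ with $|U|\leq k-2$. Sites with identifier $p'$ speak the current bit of their string. The others speak according to $U$, as above.

Suppose that the listener has a neighbor with identifier $p'$. Take $U$ minimal such that $c_{U\cup\{p'\}}\neq0$. The two possible outcomes of the corresponding measurement are known to the listener and differ by this coefficient. So the listener learns the bit.

Consequently, a site that is not faulty at the end of the round has received the strings of all its neighbors, and those neighbors were not faulty at the start of the round. The number of instructions in a round is polynomial in $q$, $D$ and the string length. The number of registers is polynomial in $\log q$, $D$ and the string length, because working registers can be reused.

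\section{Proof of Theorem~\ref{thm:lin}}
\label{app:lin}

\subsection{Counting paths}

Among $\ell$ independent and identically distributed variables, any $t$ given ones are strictly increasing with probability at most $1/t!$. Hence the probability that the sequence splits into at most $m$ strictly increasing runs is at most
\begin{equation}
\label{eq:runs}
\sum_{t_1+\dots+t_m=\ell}\ \prod_{j=1}^m\frac1{t_j!}=\frac{m^\ell}{\ell!}.
\end{equation}

If all sites are $D$-bounded, at most $\Delta^\ell$ self-avoiding paths with $\ell$ sites start from a given site, with $\Delta=D$. In random bicoloring, a ball of fixed radius converges in law to the corresponding ball of a Poisson hypertree. On that hypertree the same bound holds in expectation with $\Delta=k+\alpha k^2$, since each step either stays in the current hyperedge or enters a new one. For random bicoloring the estimates below hold up to terms that vanish as $N\to\infty$.

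\subsection{Simulating a local algorithm}

Fix a local algorithm of radius $r$, a site $o$, and $\varepsilon>0$. Make the following choices in order.
\begin{enumerate}
\item Choose $\ell\geq r$ with $(\Delta(r+1))^\ell/\ell!\leq\varepsilon$.
\item For random bicoloring, choose $D$ so that all sites within distance $\ell+1$ of $o$ are $D$-bounded with probability at least $1-\varepsilon$. In part (a), $D$ is given.
\item Approximate the algorithm by one that reads finitely many binary digits of each label. There are finitely many unlabeled $D$-bounded views, so the probability of disagreement can be made at most $\varepsilon$ on each of them.
\item Choose $q$ so that the identifiers in a $D$-bounded ball of radius $\ell+1$ are distinct with probability at least $1-\varepsilon$.
\end{enumerate}
The program draws identifiers and labels, and runs one learning round and $r$ message rounds. The \emph{record} of a site consists of its identifier, its label and its polynomial $h_i$. In each message round a site sends all the records it has. Finally it evaluates the algorithm on the view assembled from these records.

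Apply Proposition~\ref{prop}, with $\delta$ so small that some coin fails in a $D$-bounded ball of radius $\ell$ with probability at most $\varepsilon$. None of the choices depends on $N$, so the schedule is bounded.

By induction on the rounds, if $o$ is not faulty at the end, it holds the correct records of all sites within distance $r$. If their identifiers are distinct, these records determine its view.

It remains to bound the probability that $o$ becomes faulty. Outside an event of probability $3\varepsilon$, all sites within distance $\ell$ are $D$-bounded and clean, have distinct identifiers, and have no failed coin. Such a site can become faulty only in its own slot, through a neighbor that became faulty earlier. Tracing this back from $o$ gives a self-avoiding path of $\ell$ sites ending at $o$, along which faults occur in chronological order. Within one round the identifiers along this path increase strictly. So they form at most $r+1$ increasing runs. By \eqref{eq:runs} and the choice of $\ell$, such a path exists with probability at most $\varepsilon$.

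All copies at $o$ therefore equal the output of the algorithm with probability at least $1-5\varepsilon$. This proves (a).

For bicoloring, changing the spins on a set of sites changes $H$ by at most the sum of their degrees. The degrees have bounded second moment. By the Cauchy--Schwarz inequality, the expected energy of each copy differs from that of the algorithm by $O(\sqrt\varepsilon)N$. Hence $e_{\rm rep}\leq e_{\rm loc}$.

\subsection{The converse}

Fix a bounded schedule with $m$ passes. The law of random bicoloring is invariant under permutations of the sites. We may therefore let every pass visit the sites in increasing order of independent uniform variables $t_i$. Encode $t_i$ and the random numbers used at site $i$ in one label.

For a site $o$, run the same dynamics but update only the sites at distance less than $\ell$ from $o$. The resulting value of $\sigma_o^s$ defines, for each $s$, a local algorithm of radius $\ell$.

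Suppose that the true and truncated dynamics end differently at $o$. At an updated site, the first discrepancy occurs during an update at which some neighbor already has a discrepancy. Tracing back gives a self-avoiding path of $\ell$ sites ending at $o$, whose variables $t_i$ form at most $m$ increasing runs. The probability of this is at most $(\Delta m)^\ell/\ell!$, which tends to zero as $\ell\to\infty$.

The expected energy density of a local algorithm converges as $N\to\infty$, by local convergence of the hypergraph. Its limit is at least $e_{\rm loc}$. The same Cauchy--Schwarz estimate now gives $e_{\rm rep}\geq e_{\rm loc}$.\qed

\section{Proofs of Theorem~\ref{thm:poly} and Corollary~\ref{cor}}
\label{app:poly}

\subsection{Simulating a polynomial-time algorithm}

Choose $N^3\leq q<2N^3$. All identifiers are distinct with probability at least $1-1/(2N)$. Given this event, they put the sites in uniformly random order. The program starts with a learning round.

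In $N$ message rounds with one-bit strings, every site can learn the logical OR of bits held by the sites of its component. We call this a \emph{broadcast}. For each $p\leq q$, broadcast whether identifier $p$ occurs. By counting, each site learns the size $n$ of its component, its own rank in that component, and the ranks of its neighbors.

Represent $\mathcal A$ as a randomized Turing machine with a read-only input and a work tape of $nB$ bits, on which it leaves its output. A polynomial $B$ always exists. The site of rank $j$ holds the polynomial $h_j$ of the input and the $j$-th block of $B$ bits of the work tape. Every site keeps $N$, the control state and the head positions.

At each step of the machine, the sites holding the scanned symbols broadcast them, and the site of rank $1$ broadcasts a coin. Every site then updates its data. After a fixed polynomial number of steps all components have halted. The output is then broadcast one bit at a time, and each site keeps its own spin.

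This program can be generated in polynomial time. It has polynomial length $L$ and uses $O(B)+(D\log N)^{O(1)}$ registers. Apply Proposition~\ref{prop} with $\delta=1/(2N^2L)$. With probability at least $1-1/N$ the identifiers are distinct and no coin fails, so no site is ever faulty. For (G) we have $y=O(wD)$. This proves Theorem~\ref{thm:poly}.\qed

\subsection{XORSAT}

In a satisfiable system, equations on the same $k$ variables have the same sign. The equations can therefore be read from the coefficients of $H$. Apply Theorem~\ref{thm:poly} with Gaussian elimination as $\mathcal A$.

For the bound on $y$ we use Wiedemann's method \cite{Wie86,KS91} instead. It solves a consistent linear system over $\mathbb F_2$, with at most $m$ equations, unknowns and nonzero coefficients, in randomized polynomial time and with $m(\log m)^{O(1)}$ bits of memory. Checking the result and repeating reduces the failure probability to $N^{-2}$ per component. If each variable occurs $O(\log N)$ times, both $D$ and $B$ can be taken polylogarithmic. This proves Corollary~\ref{cor}(b).\qed

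\subsection{Random bicoloring}

A polynomial schedule can be simulated in randomized polynomial time with negligible error, which gives one direction of Corollary~\ref{cor}(a). Conversely, let $\mathcal B$ be a randomized polynomial-time algorithm that solves random bicoloring with high probability. We need an algorithm $\mathcal A$ that sees only the polynomials $h_i$ of one component. We use two properties of the random hypergraph.

\subsubsection{The neighbor graph determines the hyperedges}

With high probability no connected family of $t\leq5$ hyperedges spans at most $(k-1)t-1$ sites, since the expected number of such families is $O(1/N)$. In particular no hyperedge is repeated. On this event, the hyperedges are exactly the $k$-cliques containing a pair that lies in no other $k$-clique.

To see this, note first that every pair in a clique lies in a hyperedge. So a $k$-clique that is not a hyperedge fails the test. If a hyperedge fails it, every pair of its sites has a common neighbor outside it. Three of its sites are then connected through at most four other hyperedges. Together with the hyperedge itself these form an excluded family.

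\subsubsection{Small components are easy}

Call a component \emph{peelable} if all its hyperedges can be deleted by repeatedly removing one that contains a site of degree one. Coloring these sites in reverse order solves such a component.

A component that is not peelable contains some $t$ hyperedges that cover each of their sites at least twice, and so span at most $v=\lfloor kt/2\rfloor$ sites. For $kt/2\leq N$, the expected number of families of $t$ hyperedges spanning so few sites is at most
\begin{equation}
\binom Mt\binom Nv\Big(\frac vN\Big)^{kt}\leq\Big[C_0\Big(\frac tN\Big)^{k/2-1}\Big]^t ,
\end{equation}
where $C_0$ depends only on $k$ and $\alpha$. Since $k\geq3$, the sum over $1\leq t\leq cN$ tends to zero if $c>0$ is small enough. With high probability, then, every component that is not peelable has more than $cN$ hyperedges. Applying the same bound with $t=\lfloor cN\rfloor$ shows that it also has at least $cN$ sites.

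\subsubsection{The algorithm}

Given a component with $n$ sites, $\mathcal A$ recovers its hyperedges by the clique test, and solves it directly if it is peelable. Otherwise it adds $N-n$ new sites, and draws independent uniform hyperedges on the new sites until there are $M$ in total. It permutes sites and hyperedges at random, runs $\mathcal B$, and keeps the spins of the original component.

With high probability the clique test is correct on all components, so we may analyze the version of $\mathcal A$ that is given the true hyperedges. Fix a site $i$. Conditionally on its component, the remaining hyperedges of the true instance are independent and uniform on the remaining sites. The completion of this component therefore has the law of random bicoloring, and $\mathcal B$ fails on it with probability $o(1)$.

Thus the expected number of sites in unsolved components is $o(N)$. With high probability any unsolved component has at least $cN$ sites, so by Markov's inequality there is none. Theorem~\ref{thm:poly}, with $D=kM$, now gives the required schedule.\qed

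\end{document}
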